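# How many subspaces make a flat submanifold?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Approximating a $d$-dimensional manifold to accuracy $\varepsilon$ can take on the order of $\varepsilon^{-d/2}$ linear patches. This paper considers manifolds that are isometric to a convex subset of $\mathbb R^d$ and embedded in $\mathbb R^{d+p}$ with bounded curvature and no near self-contact. At a fixed distance from the boundary, $O(\varepsilon^{-r/2})$ patches suffice, where $r=\min(p,d)$, and products of circles and lines need that many. Consequently the interior of the manifold and its isometric coordinates can be recovered from $N$ noiseless random samples with mean error $N^{-2/r}$, up to logarithms. For hypersurfaces such as the Swiss roll, the maximum interior error is $O((\log N/N)^2)$ in every dimension. The exponent for reconstructing the manifold is optimal when $p\le2$ or $p>d$, and otherwise cannot be raised above $2/(p-1)$. These are information bounds; no efficient algorithm is claimed.

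Isometric methods for nonlinear dimensionality reduction assume that the data manifold $\mathcal M\subset\mathbb R^D$ is intrinsically flat. They usually invoke this assumption only when assembling small point cliques into global coordinates. Brand's Geodesic Nullspace Analysis (GNA) [6] also exploits extrinsic structure. When $\mathcal M$ is a product of planar quadrics, it can use a few large, even nonlocal, cliques and still be exact. We ask how much of that economy remains when the quadrics and the product structure are removed and only flatness is kept.

Existing guarantees are governed by $d$. Approximation by $k$ affine subspaces has root-mean-square error $O(k^{-2/d})$ [7]. Under a curvature bound, the minimax Hausdorff error from $N$ samples is $(\log N/N)^{2/d}$ [13, 16], and faster rates have been obtained by bounding higher derivatives [2, 3]. The closest work is that of Arias-Castro and Chau [4], who recover isometric coordinates with error quadratic in the covering radius of the sample. For random samples this is again $(\log N/N)^{2/d}$. They show that the quadratic bound is optimal for worst-case sample placement, even on flat manifolds. Rulings have been used to fit developable surfaces in $\mathbb R^3$ [17], but we know of no resulting sampling rates.

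This paper gives three results for the interior of a flat manifold with convex domain, bounded curvature and no near self-contact:

1. The number of convex linear patches needed is governed by the codimension $p=D-d$ whenever $p<d$ (Theorem 1). The patches are long and thin, and an identity on GNA's clique nullspaces lets us merge them.

2. Random samples hit thin sets as readily as round sets of equal volume. This yields faster recovery of the manifold and its coordinates whenever $D<2d$ (Theorems 2 and 3, Corollaries 1 and 2). On the ordinary Swiss roll the error bound falls from $\log N/N$ to its square.

3. Local bendings of products of circles and lines limit any further gain in reconstruction (Theorem 4). In particular, flatness does not improve the exponent when $D>2d$.

Ignoring logarithms, the mean reconstruction error obeys these bounds:

| Codimension | Upper bound | Lower bound |
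|---|---|---|
| $p=1$ | $N^{-2}$ | $N^{-2}$ |
| $p=2$ | $N^{-1}$ | $N^{-1}$ |
| $3\le p\le d$ | $N^{-2/p}$ | $N^{-2/(p-1)}$ |
| $p>d$ | $N^{-2/d}$ | $N^{-2/d}$ |

## 1 Preliminaries

Fix $2\le d<D$, $\kappa\ge2$ and $0<\delta\le1/4$. Positive constants $c,C$ depend only on these numbers and may change between uses.

A *sheet* is a $C^3$ map $f:\Omega\to\mathbb R^D$, defined on an open convex set $\Omega\subset\mathbb R^d$ of diameter at most 1, such that

$$Df^\top Df=I,\qquad \|D^2f\|\le\kappa,\qquad |f(y)-f(y')|\ge|y-y'|/\kappa. \tag{1}$$

No bound on third derivatives is assumed. Write $\mathcal M=f(\Omega)$, and let $\Omega_\delta$ be the convex set of points in $\Omega$ farther than $\delta$ from its boundary.

For any $C^3$ map $g$, put $\mathcal N(y)=\{\xi:D^2g(y)(\xi,\cdot)=0\}$. The *rank* of $g$ at $y$ will mean $d-\dim\mathcal N(y)$, the number of directions in which it bends. A classical lemma of Cartan says that an isometric immersion of a flat domain has rank at most its codimension (see [8] and [15, Proposition 2.1]).

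We work with sheets of rank at most $r$ everywhere, where $1\le r\le d$. By that lemma, $r=\min(p,d)$ imposes no restriction.

For a centrally symmetric convex set $T$, we write $\lambda T$ for its dilate about its own center.

## 2 Covering via nullspaces

The *slack* between two points of a sheet is

$$\Delta(y,y')=|y-y'|^2-|f(y)-f(y')|^2 .$$

It equals the variance of the velocity of $t\mapsto f(y+t(y'-y))$ on $[0,1]$, so $0\le\Delta\le\kappa^2|y-y'|^4$. Ciosmak [10] uses this quantity to study sets on which a 1-Lipschitz map is an exact isometry. We need an approximate version: call $S\subset\Omega$ *$\tau$-taut* if $\Delta\le\tau^2$ on $S\times S$.

The nullspace of a clique $\{y_i\}$ consists of the weights $q$ with $\sum q_i=0$ and $\sum q_iy_i=0$ [6]. On this space, slack measures the failure of $f$ to be affine.

**Proposition 1.** *(Nullspace identity) Every nullspace vector satisfies*

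$$\sum_{i,j}q_iq_j\Delta(y_i,y_j)=2\Big|\sum_iq_if(y_i)\Big|^2. \tag{2}$$

*If $S$ is compact and $\tau$-taut, then $f$ is within $(d+3)\tau$ of an affine map on the convex hull of $S$.*

*Proof.* When $\sum q_i=0$, we have $\sum q_iq_j|x_i-x_j|^2=-2|\sum q_ix_i|^2$. Applying this to $y_i$ and to $f(y_i)$ gives (2). In particular, finitely supported probability measures $\mu,\nu$ with the same mean satisfy

$$2\Delta(\mu,\nu)+2\Big|\int f\,d(\mu-\nu)\Big|^2=\Delta(\mu,\mu)+\Delta(\nu,\nu), \tag{3}$$

where $\Delta(\mu,\nu)$ is the average of $\Delta$ under $\mu\times\nu$.

Within the affine hull of $S$, choose a simplex of maximal volume with vertices in $S$. Let the affine map $A$ agree with $f$ at those vertices. Points of $S$ have barycentric coordinates of modulus at most 1, so (2) gives $|f-A|\le(d+2)\tau$ on $S$.

A point $z$ of the convex hull is the mean of some $\mu$ on $S$. Taking $\nu$ to be the point mass at $z$ in (3) gives $|f(z)-\int f\,d\mu|\le\tau$. □

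**Proposition 2.** *(Chaining) Let $T_1,T_2,T_3\subset\Omega$ be compact, convex, centrally symmetric and $\tau$-taut. If $\frac12T_1$ and $\frac12T_3$ both meet $\frac12T_2$, then $T_1\cup T_2\cup T_3$ is $24\tau$-taut.*

*Proof.* If $z\in\frac12T$ and $y\in T$, then $z=\frac14y+\frac34y^*$ for some $y^*\in T$.

Choose $z\in\frac12T_1\cap\frac12T_2$. Given $y\in T_1$ and $y'\in T_2$, write $z$ as the mean of a measure on $T_1$ with weight at least $1/4$ at $y$. Also write it as the mean of a measure on $T_2$ with weight at least $1/4$ at $y'$. Since $\Delta\ge0$, equation (3) gives $\Delta(y,y')\le16\tau^2$. The same bound holds between $T_2$ and $T_3$.

Now choose $z'\in\frac12T_2\cap\frac12T_3$ and write $z'=\frac14z+\frac34z^*$ with $z^*\in T_2$. Then $z'$ is the mean of a measure on $T_1\cup T_2$ with weight at least $1/16$ at $y$. For $y''\in T_3$, equation (3) gives $2\Delta(y,y'')/64\le17\tau^2$. Finally, $32\cdot17<24^2$. □

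### 2.1 Rulings

Sheets of low rank contain straight pieces. Part (a) below is classical [9, 14], and the stratification by rank is also used in [15]. We need a ruling of definite size centered at every point, including points where the rank changes.

**Proposition 3.** *(Rulings)*

*(a) Let a $C^3$ map $g$ have constant rank $k$ on an open subset $U$ of its domain. Suppose $\xi\in\mathcal N(y)$, $[y,y+\xi)\subset U$, and $y+\xi$ is in the domain. Then $Dg$ is constant on this segment, and the rank at $y+\xi$ is at least $k$.*

*(b) In a sheet of rank at most $r$, every $y$ is the center of a $(d-r)$-dimensional disc of radius $4^{-r-1}\operatorname{dist}(y,\partial\Omega)$ on which $f$ is affine.*

*Proof.* (a) In $U$, the level sets of $Dg$ are submanifolds tangent to $\mathcal N$. Let $X,Y$ be $C^1$ sections of $\mathcal N$, and let $Z$ be constant. Differentiating $D^2g(X,Y)=0$ along $Z$ gives $D^3g(X,Y,Z)=0$. Differentiating $D^2g(X,Z)=0$ along $Y$ then gives $\partial_YX\in\mathcal N$. So the level sets are totally geodesic. Being closed in $U$, they contain every segment in $U$ that starts tangent to them.

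Choose $X$ with $X(y)=\xi$. For fixed $t<1$ and $z$ near $y$, we have $Dg(z+tX(z))=Dg(z)$. Differentiate in $z$ and let $t\to1$ to obtain

$$D^2g(y+\xi)\,(I+DX(y))=D^2g(y).$$

The rank therefore cannot drop at $y+\xi$.

(b) Let $Z_k$ be the closure in $\Omega$ of the points of rank at least $k$. We prove the claim on $Z_k$, with constant $c_k=4^{k-r-1}$, by downward induction from $Z_{r+1}=\emptyset$. The claim passes to limits, so it suffices to treat $y$ in the open set $U=\{\text{rank}\ge k\}\setminus Z_{k+1}$.

Put $\ell=\operatorname{dist}(y,\partial\Omega)$. If the disc of radius $\ell/2$ about $y$ in $y+\mathcal N(y)$ lies in $U$, apply (a). Otherwise let $y'$ be a point of this disc outside $U$ that is nearest to $y$. By (a), $f$ is affine on $[y',2y-y']$ and $y'\in Z_{k+1}$.

By induction, $f$ is also affine on a $(d-r)$-disc of radius $c_{k+1}\ell/2$ about $y'$. On both the disc and the segment it equals its isometric tangent map at $y'$. Their union is thus 0-taut, and $f$ is affine on its convex hull. That hull contains a $(d-r)$-disc of radius $c_{k+1}\ell/4=c_k\ell$ about $y$. □

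### 2.2 Patch count

**Theorem 1.** *(Covering) Let $f$ be a sheet of rank at most $r$, and let $0<\varepsilon\le1$. Then $\Omega_\delta$ is covered by at most $C\varepsilon^{-r/2}$ parallelepipeds $P$ such that $2P\subset\Omega$ and $f$ is within $\varepsilon$ of an affine map on $2P$. Each $P$ contains a concentric ball of radius $c\sqrt\varepsilon$.*

*Conversely, take the product of $r$ unit circles and $d-r$ lines in $\mathbb R^{d+r}$, parameterized over a ball of diameter 1. Any cover of $\Omega_\delta$ by convex subsets of $\Omega$ on which this sheet is within $\varepsilon$ of an affine map has at least $c\varepsilon^{-r/2}$ members.*

The proof thickens the rulings into tubes and merges tubes that overlap.

*Proof.* Put $\rho_0=4^{-r-1}\delta/2$ and let $0<s\le\rho_0$. For $y\in\Omega_\delta$, take a ruling disc of radius $2\rho_0$ about $y$. Let $T_y=y+W_y$ be the closed $s$-neighborhood of the concentric disc of radius $\rho_0$.

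The larger disc is 0-taut, and balls of radius $s$ are $4\kappa s^2$-taut. Chaining any two such balls through the disc shows that $T_y$ is $Cs^2$-taut.

Choose a maximal family of disjoint half-tubes $\frac12T_{y_j}$. Each has volume at least $cs^r$, so there are at most $Cs^{-r}$ of them. Let $G_j$ consist of the $y\in\Omega_\delta$ whose half-tube meets $\frac12T_{y_j}$. These sets cover $\Omega_\delta$. By Proposition 2, $\bigcup_{y\in G_j}T_y$ is $Cs^2$-taut. By Proposition 1, $f$ is within $Cs^2$ of an affine map on its closed convex hull $K\subset\Omega$.

Fix $j$ and translate $y_j$ to 0. Every $y\in G_j$ has the form $(w+w_0)/2$ with $w\in W_y$ and $w_0\in W_0$. Hence $K$ contains

$$-\tfrac12y=\tfrac12(y-w)+\tfrac12(-w_0)\qquad\text{and}\qquad \tfrac32y=\tfrac12(y+w)+\tfrac12w_0 .$$

Let $V$ be the closed convex hull of $G_j\cup(-G_j)\cup W_0$. Then $\frac12V\subset K$, and convexity gives $y+\frac16V\subset K$ for every $y\in G_j$.

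By Auerbach's lemma, there is a centered parallelepiped $\Pi$ with $V\subset\Pi\subset dV$. Cut it into $(18d)^d$ translates of $\Pi/(18d)$ and keep those that meet $G_j$. A piece $P$ containing $y\in G_j$ satisfies $2P\subset y+\frac16V\subset K$. It also contains a concentric ball of radius $s/(18d)$. Taking $s=c\sqrt\varepsilon$ proves the first claim.

For the product of circles and lines, $|f(y)+f(y')-2f(\frac{y+y'}2)|\ge c|y_i-y_i'|^2$ for each $i\le r$. On a permitted convex patch the left side is at most $4\varepsilon$. Each patch therefore has volume at most $C\varepsilon^{r/2}$. □

## 3 Recovery from samples

Call a sheet *$v$-admissible* for a finite set $\mathbf X\subset\mathbb R^D$ if two conditions hold:

- Its image contains $\mathbf X$.
- Every intersection of at most $2D+1$ open half-spaces that misses $\mathbf X$ meets the image in $d$-volume at most $v$.

Our estimate is any admissible sheet $\hat f:\hat\Omega\to\hat{\mathcal M}$ of rank at most $r$. Estimation by an arbitrary manifold consistent with the data follows [4]. The difference here is that we test thin polyhedra where that work tests balls.

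The reconstruction error is

$$e(y)=\operatorname{dist}(f(y),\hat{\mathcal M}).$$

In the rest of this section up to Corollary 2, $f$ and $\hat f$ are both $v$-admissible for the same $\mathbf X$, and $v\le c$ is sufficiently small. Testing cubes shows that $e\le Cv^{1/d}$ on $\Omega_{\delta/2}$. This supplies the hypothesis of the next proposition, which itself holds for any two sheets.

**Proposition 4.** *(Common charts) There are constants $\rho,\eta>0$ with the following property. Suppose $y_0\in\Omega_\delta$ and $e\le\eta$ on $B(y_0,\delta/2)$. Use orthonormal tangent and normal coordinates $(z,\zeta)$ centered at $f(y_0)$. Then the two sheets meet $(-\rho,\rho)^D$ in graphs $\zeta=u(z)$ and $\zeta=\hat u(z)$ over $Q=(-\rho,\rho)^d$. Both functions have modulus at most $\rho/4$, slope at most $1/10$, and second derivatives bounded by $C$. The preimages of the graphs lie in $\Omega_\rho$ and $\hat\Omega_\rho$.*

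*Proof.* Fix a small $\sigma>0$ and take $\eta=\sigma^3$. Choose $\hat y_0,\hat y_{\pm i}$ whose images are within $2\eta$ of $f(y_0),f(y_0\pm\sigma\mathbf e_i)$. By (1) these points are $O(\sigma)$ apart, so

$$D\hat f(\hat y_0)(\hat y_{\pm i}-\hat y_0)=\pm\sigma Df(y_0)\mathbf e_i+O(\sigma^2).$$

The tangent planes therefore differ by an angle $O(\sigma)$. By convexity, $\hat\Omega$ contains a ball of radius $c\sigma$ about $\hat y_0$.

On this ball, the $z$-component of $\hat f$ has derivative within $O(\sigma)$ of a fixed orthogonal matrix, and its $\zeta$-component has derivative $O(\sigma)$. By the inverse function theorem, the image of the concentric ball of half the radius contains the required graph, once $\rho$ is a small enough multiple of $\sigma$. The last condition in (1) keeps the rest of the sheet out of the cube. The same argument applies to $f$. □

The components $u_j,\hat u_j$ have rank no larger than their sheets, as one sees by differentiating $f=(\psi,u\circ\psi)$ twice.

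**Proposition 5.** *(Transfer) In a common chart, suppose $|u_j-a|\le\varepsilon$ on an open parallelepiped $P\subset Q$, where $a$ is affine. Then $|\hat u_j-a|\le\varepsilon$ on $P$ outside a set of volume at most $2v$. The same holds with the sheets exchanged.*

*Proof.* The two polyhedra $\{z\in P,\ |\zeta|_\infty<\rho,\ \pm(\zeta_j-a(z))>\varepsilon\}$ miss $\mathcal M$, and hence miss $\mathbf X$. Apply admissibility of $\hat f$. □

### 3.1 Generalization

Define $E_1(v)=v^2$, $E_2(v)=v\log(1/v)$, and $E_r(v)=v^{2/r}$ for $r\ge3$.

**Theorem 2.** *(Mean error) Let $f,\hat f$ be $v$-admissible for the same data, with $v\le c$, and let $f$ have rank at most $r$. Then for all $\varepsilon>0$,*

$$\operatorname{vol}\{y\in\Omega_\delta:e(y)>\varepsilon\}\le Cv\,\varepsilon^{-r/2}.$$

*In particular, $\int_{\Omega_\delta}e\le CE_r(v)$ for $r\ge2$.*

*Proof.* Since $e\le Cv^{1/d}$, we may assume $\varepsilon$ is small. Subdivide each patch of Theorem 1 into boundedly many congruent pieces of diameter at most $\rho/10$. For a piece $P$ that meets $\Omega_\delta$, use a chart centered at a point of the intersection. Write $f=(\psi,u\circ\psi)$, and let $(A_1,A_2)$ be its affine approximation on $2P$.

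Because $P$ contains a concentric ball of radius $c\sqrt\varepsilon$, the derivative of $A_1$ is within $O(\sqrt\varepsilon)$ of $D\psi$ at the center. Thus $A_1$, like $\psi$, is uniformly bi-Lipschitz.

Let $P^*$ be the interior of $A_1(\frac32P)$. The error $O(\varepsilon)$ is much smaller than the ball's radius, so $\psi(P)\subset P^*\subset\psi(2P)$. Consequently $|u-A_2A_1^{-1}|\le C\varepsilon$ on $P^*$.

Proposition 5 now gives $e\le C\varepsilon$ on $P$ outside volume $Cv$. Sum over the pieces and rescale $\varepsilon$ to get the first claim. Integrating $\min(1,Cv\varepsilon^{-r/2})$ over $0<\varepsilon<1$ gives the second. □

### 3.2 Swiss rolls

In rank one, integration loses too much. Instead we show that a disagreement at one point persists along a substantial part of some ruling, even if the two sheets are ruled in different directions.

**Proposition 6.** *(Persistence) Let $g,\hat g$ be real $C^3$ functions of rank at most one on the unit ball $B\subset\mathbb R^d$. Suppose $w=g-\hat g$ satisfies $w(0)=1$ and $|w|\le\Lambda$. Then there is a $(d-1)$-dimensional cube $L\subset\frac12B$ on which $\nabla g$ or $\nabla\hat g$ is constant, and $L\cap\{|w|\ge1/6\}$ has area at least $c(d,\Lambda)>0$.*

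*Proof.* *Leaves.* By Proposition 3(a), each rank-one point of $g$ lies on a full hyperplane section of $B$ along which the rank stays one and $\nabla g$ is constant. Distinct sections are disjoint. Those meeting a small fixed ball $bB$ therefore make angles $O(b)$ with each other. In suitable coordinates they are graphs $z_1=\alpha+m(\alpha)\cdot\tilde z$, and disjointness over $|\tilde z|\le1/2$ makes $m$ 2-Lipschitz.

Extend $m$ by continuity, linearly across gaps, and constantly beyond its extremes. If there are no such sections, take $m=0$. The resulting hyperplanes foliate $bB$. Each added leaf is either a limit of original leaves or contains no rank-one point of $bB$. So $\nabla g$ is constant on every leaf in $bB$. Construct a foliation for $\hat g$ in the same way.

If the two leaves through 0 coincide, $w$ is affine on that leaf. It is then at least $1/2$ within distance $b/(2\Lambda)$ of 0 on the leaf, and we are done.

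*Coordinates.* Otherwise choose an orthonormal basis $\mathbf e_3,\dots,\mathbf e_d$ of their intersection. Choose unit vectors $\mathbf e_1$ in the $\hat g$-leaf and $\mathbf e_2$ in the $g$-leaf, both orthogonal to the intersection. Write $z=\frac b{200d^2}\sum x_i\mathbf e_i$ and $x'=(x_3,\dots,x_d)$. The coordinate cube $[-100,100]^d$ lies in $bB$.

For $|\alpha|,|\beta|\le1$, the $g$-leaf through $(\alpha,0,0)$ and the $\hat g$-leaf through $(0,\beta,0)$ have equations

$$x_1=\alpha+m(\alpha)\cdot(x_2,x'),\qquad x_2=\beta+\hat m(\beta)\cdot(x_1,x').$$

Here $m(0)=\hat m(0)=0$. Disjointness in the coordinate cube makes both functions $1/100$-Lipschitz into $\ell^1$.

We can therefore use $(\alpha,\beta,x')\in[-1,1]^d$ as coordinates, with $x\in[-2,2]^d$. Along any one of these leaves, they are uniformly Lipschitz functions of $z$, whatever the angle between $\mathbf e_1$ and $\mathbf e_2$. This is because the leaf is a graph of slope at most $1/100$ over orthonormal directions.

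*A rectangle identity.* Work first in $x'=0$. Write the two leaves as $x_1=\alpha(1+\mu x_2)$ and $x_2=\beta(1+\hat\mu x_1)$, where $\mu=\mu(\alpha)$ and $\hat\mu=\hat\mu(\beta)$ have modulus at most $1/100$.

Subtract a common affine function so that $\hat g=0$ on the $x_1$-axis and $g=1$ on the $x_2$-axis. For $\alpha,\beta\ne0$, on the respective leaves,

$$g=w(\alpha,0)+\alpha G(\alpha)x_2,\qquad \hat g=1-w(0,\beta)+\beta\hat G(\beta)x_1$$

for some $G,\hat G$. Solving for the crossing point gives

$$R:=w(\alpha,\beta)-w(\alpha,0)-w(0,\beta)+1=\alpha\beta\,\frac{(1+\mu\beta)(1+\hat\mu\alpha)}{1-\mu\hat\mu\alpha\beta}\,(\gamma-\hat\gamma),$$

where $\gamma=G(\alpha)/(1+\mu\beta)$ and $\hat\gamma=\hat G(\beta)/(1+\hat\mu\alpha)$. The displayed fraction lies in $[1/2,2]$, and $|R|\le4\Lambda$.

Fix $\alpha,\beta\in[\sigma,2\sigma]$ with $\sigma$ small, and consider the grid $\{\alpha,1,-1\}\times\{\beta,1,-1\}$. At its eight points other than $(\alpha,\beta)$, we have $|\gamma-\hat\gamma|\le\theta:=8\Lambda/\sigma$. We claim that $|\gamma-\hat\gamma|\le C\theta$ at the ninth.

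Changing the second argument multiplies $\gamma$ by a factor between $99/101$ and $101/99$. Changing the first does the same to $\hat\gamma$. Passing through the row and column indexed by 1, every grid value of either function is thus within $3\theta$ of $\gamma(1,1)$ times a factor in $[0.9,1.1]$. Put $\tau=|\gamma(1,1)|$. If $\tau\le10\theta$, the claim follows.

If $\tau>10\theta$, all values have modulus in $[\tau/2,2\tau]$. Now $1/\gamma$ is affine in the second argument and $1/\hat\gamma$ is affine in the first. Both are annihilated by the tensor product of the nullspace vectors

$$\left(1,-\tfrac{1+\alpha}2,-\tfrac{1-\alpha}2\right)\quad\text{and}\quad\left(1,-\tfrac{1+\beta}2,-\tfrac{1-\beta}2\right).$$

At the ninth point this gives $|1/\gamma-1/\hat\gamma|\le12\theta/\tau^2$, and hence $|\gamma-\hat\gamma|\le48\theta$. The claim is proved, and so $|R|\le C\Lambda\sigma$.

*Conclusion.* For fixed $\alpha,\beta$, the function $w$ is affine in $x'$ and bounded by $\Lambda$. It changes by at most $\Lambda\sigma$ when $|x'|_\infty\le\sigma$. Taking $\sigma=c/\Lambda$, we obtain

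$$|w(\alpha,\beta,x')-w(\alpha,0,x')-w(0,\beta,x')|\ge\tfrac12$$

throughout $[\sigma,2\sigma]^2\times[-\sigma,\sigma]^{d-2}$. One of the three terms has modulus at least $1/6$ on a third of this box. Fubini's theorem and the Lipschitz bound give a subset of one leaf with area at least $c(d,\Lambda)$ on which $|w|\ge1/6$. This subset lies within $b/(100d)$ of 0, so it is contained in a cube of that leaf inside $bB$. □

**Theorem 3.** *(Uniform error) If $f,\hat f$ have rank at most one and are $v$-admissible for the same data, with $v\le c$, then $e\le Cv^2$ throughout $\Omega_\delta$.*

*Proof.* Use a chart at $y_0\in\Omega_\delta$ and put $w=u_j-\hat u_j$. Assume $w(0)\ne0$, and let $z_0$ maximize $(\rho-|z|)^{2d}|w(z)|$ on $|z|<\rho$. Put $\ell=(\rho-|z_0|)/2$ and $H=|w(z_0)|$. Then $|w|\le4^dH$ on $B(z_0,\ell)$.

After rescaling, Proposition 6 gives a cube $L\subset B(z_0,\ell/2)$ on which one gradient, say $\nabla u_j$, is constant. Moreover $|w|\ge H/6$ on a part of $L$ with area at least $c\ell^{d-1}$.

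Put $s=\min(\ell/4,\sqrt H)$. The bounds on $w$ and $D^2w$ give $|\nabla w|\le CH/s$ on $B(z_0,3\ell/4)$. Thicken $L$ by $cs$ in its normal direction. For small enough $c$, the function $u_j$ is within $H/40$ of an affine function on this box, while $|w|\ge H/12$ on a part of volume at least $c\ell^{d-1}s$.

Proposition 5 gives $c\ell^{d-1}s\le2v$. Since $s\ge c\ell\sqrt H$, we conclude that

$$\rho^{2d}|w(0)|\le(2\ell)^{2d}H\le Cv^2.$$

This holds for each component, and $e(y_0)\le|u(0)-\hat u(0)|$. □

### 3.3 Global coordinates

To assign coordinates to a point of $\mathcal M$, project it to its nearest point on $\hat{\mathcal M}$ and apply $\hat f^{-1}$. Let $\varphi(y)$ be the coordinates assigned to $f(y)$. The comparison of distances below is an averaged form of the projection argument in [4].

**Corollary 1.** *(Coordination) Let $f,\hat f$ have rank at most $r$ and be $v$-admissible for the same data, with $v\le c$. There is a Euclidean isometry $\mathcal R$ of $\mathbb R^d$ with*

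$$\int_{\Omega_\delta}|\varphi(y)-\mathcal Ry|\,dy\le CE_r(v).$$

*For $r=1$ the bound holds pointwise on $\Omega_\delta$.*

*Proof.* Apply the preceding results with $\delta/2$ in place of $\delta$, and put $U=\Omega_{\delta/2}$. In a common chart, nearest-point projection is well defined near the center. Its derivative is tangential projection followed by $(I-S)^{-1}$, where the shape operator $S$ has norm at most $\kappa e$. Hence the singular values of $D\varphi$ lie in $[1/2,1+Ce]$.

The map $\varphi$ is injective on $U$. Indeed, two points with the same projection lie in one chart, where a nonzero chord of $\mathcal M$ cannot be normal to $\hat{\mathcal M}$. Also $\varphi(U)\subset\hat\Omega_\rho$.

Define $\hat e,\hat\varphi$ on $\hat\Omega_\rho$ by exchanging the sheets. They obey the same bounds, and $|\hat\varphi(\varphi(y))-y|\le2\kappa e(y)$. Integrating the derivative bounds along segments gives

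$$\mathcal D(y,y'):=\big||\varphi(y)-\varphi(y')|-|y-y'|\big|\le C\Big(e(y)+e(y')+\operatorname*{avg}_{[y,y']}e+\operatorname*{avg}_{[\varphi(y),\varphi(y')]}\hat e\Big).$$

Integrate over $U\times U$. For each position along a segment, integrate first over the nearer endpoint, which costs a Jacobian factor of at most $2^d$. In the last term also change variables by $\varphi$. Theorems 2 and 3 give $\iint\mathcal D\le CE$, where $E=E_r(v)$.

We may assume $U$ contains a ball of radius $\delta/2$. By Markov's inequality, choose anchors $a_0,\dots,a_d$ near the vertices of a fixed regular simplex in that ball so that all $\mathcal D(a_i,a_j)$ and $\int\mathcal D(a_i,y)\,dy$ are at most $CE$.

Let $A,\hat A$ have columns $a_i-a_0$ and $\varphi(a_i)-\varphi(a_0)$. Polarization gives $\hat A^\top\hat A=A^\top A+O(E)$. Thus $\hat A$ is within $CE$ of an orthogonal transform of $A$. It also gives

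$$\hat A^\top(\varphi(y)-\varphi(a_0))=A^\top(y-a_0)+O\Big(E+\sum_i\mathcal D(a_i,y)\Big).$$

Since $\|A^{-1}\|\le C$, solving for $\varphi(y)$ proves the claim. For $r=1$, every value of $\mathcal D$ is at most $Cv^2$, so the conclusion is pointwise. □

**Corollary 2.** *(Sample complexity) Let $f$ be a sheet of rank at most $r$. Draw $y_1,\dots,y_N$ independently from a density that is at least $1/\kappa$ on $\Omega$, and observe only the points $f(y_i)$. Put $v=C\log N/N$. For $N\ge C$, with probability at least $1-N^{-2}$, a $v$-admissible sheet of rank at most $r$ exists, and every such sheet has mean reconstruction and coordinate errors at most $CE_r(v)$ on $\Omega_\delta$. For $r=1$ these bounds hold pointwise.*

*Proof.* Intersections of $2D+1$ half-spaces have VC dimension bounded in terms of $D$. By the net theorem for VC classes [5], with probability at least $1-N^{-2}$ the sample hits every such set of probability greater than $C\log N/N$. Thus $f$ itself is $v$-admissible. Apply Theorems 2 and 3 and Corollary 1, with mean error understood as the integral over $\Omega_\delta$. □

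## 4 Examples

The lower bounds come from sheets that can be bent independently in many small regions.

**Theorem 4.** *(Lower bounds) Suppose either $D\ge d+r+1$, or $r\le2$ and $D\ge d+r$. Let $N\ge C$. For any measurable estimator whose output is a sheet of any rank, some uniformly sampled sheet of rank at most $r$ satisfies*

$$\mathbb E\int_{\Omega_\delta}e\ge cN^{-2/r}.$$

*For $r=1$, some such sheet has $\sup_{\Omega_\delta}e\ge c(\log N/N)^2$ with probability at least $1/4$.*

*Proof.* Take $\Omega=B(0,1/2)$. For small $h$, we construct sheets $f_\omega$ of rank at most $r$, indexed by $\omega\in\{0,1\}^J$ with $J\ge ch^{-r}$. They have three properties:

1. They are all $O(h)$-close in $C^1$ to a base sheet $F$. In particular, they are graphs $u_\omega$ in its chart at 0.
2. Changing $\omega_j$ changes $f_\omega$ only on a set $U_j$ of volume at most $Ch^r$. These sets are disjoint.
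3. There are disjoint sets $Q_j\subset\frac12Q$ on which $u_\omega$ depends only on $\omega_j$. Its two versions differ by at least $ch^2$ on a subset of $Q_j$ of volume at least $ch^r$.

Each modification involves only the first $r$ variables, within $Ch$ of a chosen center. Centers are spaced a large multiple of $h$ apart near 0. A small fixed amplitude $\lambda$ keeps the curvature at most 2, and $C^1$ closeness gives the last condition in (1).

*Pleats, for $r=1$ and $D\ge d+1$.* Let $F$ be a plane, and let $b\ne0$ be a smooth function supported in $(0,1)$. Put

$$Z(t)=\lambda h^2\sum_j(2\omega_j-1)\,b(t/h-j),\qquad f_\omega(y)=\Big(\int_0^{y_1}\!\sqrt{1-Z'^2},\ y_2,\dots,y_d,\ Z(y_1)\Big).$$

This map is isometric. Since $Z'^2$ is independent of $\omega$, the three properties follow.

*Bent caps, for $D\ge d+r+1$.* Let $F$ be the product of $r$ unit circles and $d-r$ lines in $\mathbb R^{d+r}$. At a center $a$, let $\nu$ be the normalized sum of the circles' outward normals, and put

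$$t(y)=h^2+\langle F(y)-F(a),\nu\rangle=h^2-r^{-1/2}\sum_{i\le r}\big(1-\cos(y_i-a_i)\big).$$

Where $t>0$, the first $r$ variables are within $Ch$ of $a$ and $|\nabla t|\le Ch$.

Let $\vartheta$ be smooth and nondecreasing, zero on $(-\infty,0]$ and one on $[1/2,\infty)$. With $\Theta(s)=\lambda\vartheta(s/h^2)$, replace $F$ by

$$F+\Big(\int_0^t(\cos\Theta-1)\Big)\nu+\Big(\int_0^t\sin\Theta\Big)\mathbf e_D .$$

This bends the $\nu$-axis of $\mathbb R^{d+r}$ into a unit-speed plane curve, so it preserves isometry. The change has first derivative $O(\lambda h)$ and second derivative $O(\lambda h^{-2}|\nabla t|^2+\lambda)=O(\lambda)$. The new last coordinate is at least $ch^2$ when the first $r$ variables are within $ch$ of $a$. Let $\omega_j$ decide whether the $j$th cap is bent.

*Local bendings, for $r=2$ and $D\ge d+2$.* It suffices to bend the product of two circles inside $\mathbb R^4$ and take a product with lines. We solve for a compactly supported correction, in the spirit of Corvino's gluing method [11].

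Near any point, the torus is the graph of $(\chi(z_1),\chi(z_2))$, where $\chi(t)=1-\sqrt{1-t^2}$. Add $h^2W(z/h)$ to this function. Here $W\in H_0^5(B;\mathbb R^2)\subset C^3$ is even in each variable, and $B$ is the unit disc. With $x=z/h$ and $V=h^{-2}(\chi(hx_1),\chi(hx_2))+W$, the density of Gauss curvature per unit $z$-area is

$$\mathcal K(h,W)=\frac{V_{11}^\top\Gamma V_{22}-V_{12}^\top\Gamma V_{12}}{\sqrt{\det(I+h^2DV^\top DV)}},\qquad \Gamma=(I+h^2DV\,DV^\top)^{-1}.$$

This extends smoothly to $h=0$, and $\mathcal K(h,0)=0$. Because $H^3(B)$ is an algebra, $\mathcal K$ is a smooth map into the functions in $H_0^3(B)$ that are even in each variable. Its integral is zero by Gauss–Bonnet for $h\ne0$, and by continuity for $h=0$. Its derivative in $W$ at $(0,0)$ is

$$\mathcal LW=\partial_2^2W^1+\partial_1^2W^2 .$$

We show that $\mathcal L$ is onto this even, mean-zero space. By Bogovskii's theorem, divergence maps $H_0^{k+1}(B;\mathbb R^2)$ onto the mean-zero part of $H_0^k(B)$ [12, §III.3]. Let $b$ be a smooth radial bump in $B$ with $\int b\ne0$.

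Given an even mean-zero target, subtract multiples of $\partial_1^2b$ and $\partial_2^2b$, both in the range, so that all its moments of degree at most two vanish. Write the remainder as $\operatorname{div}T$. Integration by parts shows that the means and symmetrized first moments of $T$ vanish. Adding a multiple of $(\partial_2b,-\partial_1b)$ removes the remaining first moment.

Two more applications of Bogovskii's theorem now express the remainder as a sum of third derivatives of $H_0^6$ functions. Every third derivative in two variables contains $\partial_1^2$ or $\partial_2^2$, so the remainder has the form $\mathcal LW$. Averaging over reflections makes $W$ even.

The kernel of $\mathcal L$ contains $W_0=(\partial_1^2b,-\partial_2^2b)\ne0$. The implicit function theorem gives small solutions of $\mathcal K(h,W)=0$, continuous in $(h,\lambda)$, with kernel component $\lambda W_0$. Fix a small $\lambda\ne0$. The solution at $h=0$ is nonzero, so for all small $h$ we have $|W|\ge c$ on a fixed disc.

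The modified surface is flat and unchanged outside the bump. Its developing map can be chosen to agree with the original one there. A local diffeomorphism of a disc that agrees with a diffeomorphism near the boundary is a diffeomorphism onto the same image. Its inverse is therefore a $C^3$ isometric parameterization that agrees with $F$ outside the bump. Bounded curvature makes its derivative $O(h)$-close to $DF$. Let $\omega_j$ decide whether this modification is made at the $j$th center.

*Testing.* We use Assouad's standard argument. If the estimated sheet satisfies the hypothesis of Proposition 4 relative to $F$ at 0, let $\hat u$ be its graph function. The slope bounds give

$$\int_{\Omega_\delta}e\ge c\int_{\frac12Q}|\hat u-u_\omega|,$$

and likewise for suprema. If the hypothesis fails, $e$ is bounded below on a ball of fixed size for every $\omega$. Both inequalities then hold with $\hat u$ defined to be the graph function of $F$.

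Choose $\omega$ uniformly. When $U_j$ contains no $y_i$, the data do not depend on $\omega_j$. For $h=(c/N)^{1/r}$ this happens with probability at least $1/2$. Each $Q_j$ therefore contributes at least $ch^{r+2}$ to the expected integral, and the total is at least $ch^2$.

For the uniform bound when $r=1$, take $h=c\log N/N$. Each $U_j$ is empty with probability at least $N^{-1/2}$. These events are pairwise negatively correlated and their expected number tends to infinity. By Chebyshev's inequality, some $U_j$ is empty with probability at least $1/2$. For the first such $j$, one of the two values of $\omega_j$ forces an error of at least $ch^2$. Averaging over $\omega$ proves both claims. □

## 5 Discussion

Part of GNA's economy survives without quadrics. Below ambient dimension $2d$, flatness alone forces long cliques on which a linear model is accurate. For patch counting, products of circles and lines are the worst case in every codimension up to $d$.

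The sampling theory has one unresolved range. For $3\le p\le d$, we have only located the optimal reconstruction exponent between $2/p$ and $2/(p-1)$, because the cap construction spends one extra ambient dimension. For rank above one our improved bounds concern mean error, and we have not proved the same rates for maximum error. The lower bounds concern reconstruction of the manifold, so they leave open whether coordinates alone can be recovered faster.

Boundary estimation has its own dimension-dependent cost [1], which is why the guarantees stop at a fixed margin. The estimator also assumes noiseless data and known bounds on the sheet and the sampling density. An efficient way to find the patches of Theorem 1 from data, and to coordinate them with a nullspace operator, remains to be developed.
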